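# Two undecidable problems on the projection and extension of soft constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft arc consistency rests on two operations, Project and Extend, which shift costs between a constraint and a value. As defined by Cooper and Schiex, each operation shifts as much cost as it can. When Extend is restricted as in arc consistency enforcing, deciding whether a given lower bound can be reached is NP-complete.

In this paper, we show that when both operations are applied freely, it is undecidable whether one weighted CSP can be transformed into another. Costs are natural numbers or infinite, and the two problems are equivalent problems on a fixed non-binary network of Boolean variables. The result extends to every fair strictly monotonic valuation structure with more than two elements.

For lexicographic costs with a large enough fixed number of levels, again on a fixed non-binary network, it is also undecidable whether the two operations can raise the lower bound to the optimum. This holds even when the optimum is given and no cost is infinite. For ordinary integer costs, this second question remains open.

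## Introduction

Branch and bound algorithms for soft constraints obtain lower bounds by moving costs without changing the valuation of any complete assignment. Cooper and Schiex [4] defined the two basic moves for all fair valuation structures:

- Project transfers to a value the least cost of the tuples of a constraint that contain this value.
- Extend transfers the whole cost of a value to those tuples.

Neither move has a parameter saying how much to shift. As observed in [4], repeating them need not lead to a stable problem. Earlier work deals with this in two ways:

- *By restricting the moves.* Soft arc consistency extends only absorbing costs, and directional arc consistency follows a fixed variable order. Both can be established in polynomial time, but deciding whether some arc consistent closure attains a given bound is NP-complete [4]. Stronger properties such as existential arc consistency [5] also prescribe when costs may be extended.
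- *By changing the moves.* If rational amounts may be shifted simultaneously, the best bound is given by a linear program [2]. Virtual arc consistency [3] finds sequences of fractional shifts that raise the bound.

To our knowledge, NP-hardness is the strongest published negative result on the choice of integer moves. One might hope to improve on the closures of [4] by searching through all sequences of the original moves, at a high but finite price.

In this paper we show that no algorithm can tell what these sequences achieve. For weighted CSPs with hard constraints, it is undecidable whether a given problem can be obtained from another (Theorem 4.1). For lexicographic costs with sufficiently many levels, it is undecidable whether the lower bound can be raised to the optimum (Theorem 5.1). Each result holds on a fixed network of Boolean variables, which contains one constraint of large arity. Only the costs vary, so the underlying optimisation problems are trivial.

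The proofs simulate a register machine [7], and use Post's observation [8] that a deterministic machine may safely be allowed to run backwards. Maximal firing is known to increase the power of Petri nets [1], although there it means firing a maximal set of transitions together. The encoding of linear relations by cost functions is in the spirit of [9], and our costs move like the pieces of a sliding puzzle with one blank [10]. The difficulty particular to our setting is that any operation may be applied at any time. We arrange that an operation applied out of turn can never be repaired.

## 1 Notations and definitions

We follow [4]. A valued CSP (VCSP) has variables with finite domains, a unary constraint $c_i$ on each variable $i$, and non-unary constraints $c_P$ with distinct scopes $P$. Costs belong to a totally ordered valuation structure with least element $\bot$, greatest element $\top$ and aggregation operator $\oplus$. The structure is *fair* if, whenever $\alpha\preccurlyeq\beta$, there is a largest $\gamma$ with $\alpha\oplus\gamma=\beta$, denoted $\beta\ominus\alpha$. Two VCSPs are *equivalent* if they give the same valuation to every complete assignment.

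Except in Section 4.2, costs are the non-negative elements of a totally ordered abelian group $\Gamma$, together with $\infty$. Then $\oplus$ and $\ominus$ are addition and subtraction, with $\infty\ominus\beta=\infty$. Weighted CSPs correspond to $\Gamma=\mathbb Z$.

Let $i\in P$, let $a$ be a value of $i$, and let $t$ range over the labellings of $P-\{i\}$. The operations of [4, Algorithm 1] are:

- **Project**$(c_P,i,a)$: let $\beta=\min_t c_P(t,a)$. Set $c_i(a)\gets c_i(a)\oplus\beta$, and $c_P(t,a)\gets c_P(t,a)\ominus\beta$ for all $t$.
- **Extend**$(i,a,c_P)$: let $\beta=c_i(a)$. Set $c_P(t,a)\gets c_P(t,a)\oplus\beta$ for all $t$, and $c_i(a)\gets\beta\ominus\beta$.

Both preserve equivalence [4]. A *derivation* is a finite sequence of these operations. The lower bound $f_{\min}(V)$ is the aggregate of the minima of all the constraints of $V$, unary or not.

## 2 Cost nets

Consider a value of cost $0$ that belongs to exactly two finite-cost tuples of a constraint, with costs $2$ and $1$. Write this as $(0;2,1)$. Project gives $(1;1,0)$, and Extend restores $(0;2,1)$. Starting instead from $(1;1,1)$, Extend gives $(0;2,2)$ and Project then gives $(2;0,0)$. We cannot return to $(1;1,1)$, since every operation leaves a zero behind. Thus the positions of the zeros determine which operations can be undone. To exploit this, we first describe the operations in a simpler model.

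### 2.1 From nets to VCSPs

**Definition 2.1.** A *cost net* has finitely many *nodes*, divided into *places* and *cells*, and a set of *arcs* $(p,A)$, where $p$ is a place and $A$ is a non-empty set of cells. The arc *contains* $p$ and the cells of $A$. A *state* $s$ gives each node a non-negative content in $\Gamma$. There are two *moves* on an arc $(p,A)$:

- *projection* subtracts $\min_{y\in A}s(y)$ from every cell of $A$ and adds it to $p$;
- *extension* adds $s(p)$ to every cell of $A$ and empties $p$.

**Definition 2.2.** A net is *proper* if its cells are partitioned into *blocks* such that:

1. the cells of each arc lie in one block, and each place has at most one arc into each block;
2. the sets $P_B$ of places with an arc into a block $B$ are distinct and have at least two elements;
3. each cell lies in some arc, and no two cells lie in exactly the same arcs.

A state $s$ of a proper net defines a VCSP $V(s)$. Each place $p$ is a Boolean variable, with $c_p(0)=0$ and $c_p(1)=s(p)$. Each block $B$ gives a constraint $c_B$ with scope $P_B$. For $y\in B$, let $t_y$ be the tuple with $t_y(p)=1$ iff $y$ lies in the arc from $p$ into $B$. These tuples are distinct and non-zero. We set
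$$c_B(t_y)=s(y),\qquad c_B(\mathbf 0)=0,\qquad c_B(t)=\infty\ \text{ for all other } t.$$

**Lemma 2.3.** *On $V(s)$, the operations* Project$(c_B,p,1)$ *and* Extend$(p,1,c_B)$ *perform the two moves on the arc from $p$ into $B$. The operations on the value $0$ change nothing.*

*Proof.* The finite-cost tuples of $c_B$ with $p=1$ are exactly the $t_y$ with $y$ in this arc, and infinite costs stay infinite. On the value $0$ the amount shifted is zero, because $c_p(0)=c_B(\mathbf 0)=0$. ∎

### 2.2 States with a single hole

**Definition 2.4.** A *hole* is a node of content $0$. In a state with exactly one hole, a *hole move* is a move that changes the state and whose arc contains the hole.

Each arc containing the hole gives exactly one hole move. It is the projection if the hole is the place of the arc, and the extension otherwise. Note also that every move leaves a hole in its arc.

**Lemma 2.5.** *If an arc contains a hole of $s$, and a move on this arc takes $s$ to $s'\neq s$, then the opposite move takes $s'$ to $s$.*

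*Proof.* Let the arc be $(p,A)$ and let $\beta>0$ be the amount shifted. For an extension, the hole is in $A$, so the minimum of $s'$ on $A$ is $\beta$. For a projection, the hole is $p$, so $s'(p)=\beta$. In both cases the opposite move shifts exactly $\beta$. ∎

The next lemma is what rules out operations applied out of turn.

**Lemma 2.6.** *Let $G$ be a set of states, each with exactly one hole, that is closed under hole moves. If a sequence of moves leads from a state with a hole to a state of $G$, then all its states belong to $G$, and all its moves that change the state are hole moves.*

*Proof.* Every state of the sequence has a hole. Working backwards, suppose that a move on an arc $\alpha$ takes $s$ to $s'\in G$, with $s'\ne s$. The unique hole of $s'$ lies in $\alpha$. A hole of $s$ outside $\alpha$ would be a second hole of $s'$, so $\alpha$ contains a hole of $s$. By Lemma 2.5, $s$ is obtained from $s'$ by a hole move. Hence $s\in G$, and the move from $s$ is a hole move. ∎

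## 3 Simulating a register machine

In this section $\Gamma=\mathbb Z$. We construct a net in which the hole runs a register machine. When the hole sits on a cell, it may take any arc containing this cell, so it cannot be kept on the intended route. We will instead make every wrong turn a dead end. To this end, we first rewrite the machine so that each elementary change to its counters consists only of increments or only of decrements.

### 3.1 Pumping systems

**Definition 3.1.** A *pumping system* has a finite set $\mathcal X$ of *counters* and a finite set of *stations*. Each station $\sigma$ has a test set $Z_\sigma\subseteq\mathcal X$ and its own *pumps*. Each pump $\pi$ has a set $U_\pi\subseteq\mathcal X$, and we require
$$|U_\pi\cap Z_\sigma|\le 1\quad\text{for all pumps $\pi$ and all stations $\sigma$.}\tag{1}$$
A *marking* is a vector $m\in\mathbb N^{\mathcal X}$. We write $m(Z)=\sum_{x\in Z}m(x)$.

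A *visit* to $\sigma$ leads from $m$ to $m'$ if $m(Z_\sigma)=m'(Z_\sigma)=0$ and $m'$ is obtained from $m$ by successively adding or subtracting indicator vectors $\mathbf 1_{U_\pi}$ of pumps of $\sigma$, with all intermediate vectors non-negative. Two markings are *linked* if a sequence of visits leads from one to the other.

Fix a deterministic register machine $\mathcal M$ for which halting on input $n$, placed in the first register, is undecidable [7]. Each control state $q$, other than the halting state $q_H$, has one instruction of one of two forms:

- increment $R$ and go to $q'$;
- if $R=0$ go to $q'$, otherwise decrement $R$ and go to $q''$.

By adding instructions, we may assume that no instruction jumps to its own state, that every register has an instruction that decrements it, and that $\mathcal M$ empties its registers before halting.

An instruction of the first form gives one station and an instruction of the second form gives two. The counters are the control states, the registers, and a private counter $x_\sigma$ for each station. Each station has two pumps $\sigma^-$ and $\sigma^+$:

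| station | $U_{\sigma^-}$ | $U_{\sigma^+}$ | $Z_\sigma$ |
|---|---|---|---|
| increment | $\{q,x_\sigma\}$ | $\{q',R,x_\sigma\}$ | $\{x_\sigma\}$ |
| zero test | $\{q,x_\sigma\}$ | $\{q',x_\sigma\}$ | $\{R,x_\sigma\}$ |
| decrement | $\{q,R,x_\sigma\}$ | $\{q'',x_\sigma\}$ | $\{x_\sigma\}$ |

Condition (1) holds, because $x_\sigma$ occurs only in the pumps of $\sigma$ and the pumps of a zero test contain no register.

We identify a configuration of $\mathcal M$ with the marking that holds the register values, has $1$ on the current control state, and is $0$ elsewhere. Let $m_n$ be the initial configuration on input $n$, and let $m_H$ have control state $q_H$ and empty registers.

**Lemma 3.2.** *Every marking linked to $m_n$ is a configuration. If $\mathcal M$ halts on $n$, then $m_n$ is linked to $m_H$. Otherwise, no marking linked to $m_n$ has control state $q_H$.*

*Proof.* A step of $\mathcal M$ is realised by a visit that adds $\mathbf 1_{U_{\sigma^+}}$ and then subtracts $\mathbf 1_{U_{\sigma^-}}$.

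Conversely, consider a visit to $\sigma$ from a configuration $m$ to $m'$. Since $x_\sigma$ is zero at both ends,
$$m'=m+i(\mathbf 1_{U_{\sigma^+}}-\mathbf 1_{U_{\sigma^-}})$$
for some integer $i$. The two pumps contain different control states, so $i\in\{-1,0,1\}$ and $m'$ is a configuration. If $i=1$, the conditions $m'\ge0$ and $m(Z_\sigma)=0$ show that $m'$ is the successor of $m$. If $i=-1$, then $m$ is the successor of $m'$ for the same reason.

Since $\mathcal M$ is deterministic, the set of configurations from which it reaches $q_H$ is closed under successors and predecessors. It is therefore closed under visits. ∎

### 3.2 The net of a pumping system

The net is built on a graph called its *skeleton*. The skeleton has a root $\rho$, a path from $\rho$ to a *hub* $h_\sigma$ for each station $\sigma$, and a 4-cycle attached to $h_\sigma$ for each pump $\pi$ of $\sigma$:

```
ρ — e_σ — g_σ — e'_σ — j_σ — e''_σ — h_σ — d_π — z_π — a_π
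                                                  |     |
                                                 b_π — y_π
```

The nodes $e_\sigma,e'_\sigma,e''_\sigma,d_\pi,a_\pi,b_\pi$ are places. The others are cells of two kinds: the *junctions* $\rho,j_\sigma,z_\pi$ and the *principal cells* $g_\sigma,h_\sigma,y_\pi$. We call $g_\sigma$ the *guard* of $\sigma$. Outside the skeleton, there is a cell for each counter $x$, also written $x$, and a cell $w_p$, called a *wall*, for each place $p$ of the form $e_\sigma,e'_\sigma,e''_\sigma$ or $d_\pi$.

Each place $p$ is adjacent to one junction and one principal cell, and it has two arcs. One arc contains only $p$ and its junction. The other is its *main arc* $(p,A(p))$, where:

- if $p$ has a wall, $A(p)$ consists of the adjacent principal cell and $w_p$;
- $A(b_\pi)=\{y_\pi\}$;
- $A(a_\pi)=\{y_\pi\}\cup U_\pi\cup\{g_\sigma: Z_\sigma\cap U_\pi\ne\varnothing\}$. This arc is the *gate* of $\pi$.

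Let $M=|\mathcal X|+1\ge2$, and give the counters distinct offsets $r_x\in\{1,\dots,M-1\}$. If $p$ has a wall, the edge between $p$ and its principal cell is a bridge of the skeleton.

**Definition 3.3.** Let $u$ be a skeleton node and $m$ a marking, with $m(Z_\sigma)=0$ if $u=g_\sigma$. In the *regular state* $[u,m]$:

- $u$ is empty;
- each guard $g_\sigma\ne u$ holds $M(1+m(Z_\sigma))$;
- every other skeleton node holds $M$;
- each counter $x$ holds $Mm(x)+r_x$;
- each wall $w_p$ holds $M+1$ if $u$ is on the same side of the bridge of $p$ as $p$ itself, and $1$ otherwise.

A regular state has exactly one hole. In particular, $w_{d_\pi}$ holds $1$ unless $u$ is one of $d_\pi,z_\pi,a_\pi,y_\pi,b_\pi$.

### 3.3 On the structure of hole moves

Suppose that a hole move takes $s$ to $s'$. A *branch* for this move is a set of states that contains $s'$, in which every state has exactly one hole, and from which every hole move leads into the set or back to $s$.

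The first lemma treats a hole that enters a cycle through its gate. It can turn the cycle for as long as it likes, but this only fills the counters, and the wall $w_{d_\pi}$ keeps it from leaving.

**Lemma 3.4.** *Let $s$ be a state whose only hole is a counter or guard in $A(a_\pi)$. Suppose that $w_{d_\pi}$ holds $1$ and that the hub adjacent to $d_\pi$ holds $M$. Then the hole move on the gate of $\pi$ has a branch in which the hole is always one of $a_\pi,z_\pi,b_\pi,y_\pi,d_\pi,w_{d_\pi}$.*

*Proof.* We omit the index $\pi$. Starting from $s_0=s$, define $s_1,s_2,\dots$ by repeating four moves:

1. extend $a$ on the gate;
2. project $z$ onto $a$;
3. extend $b$ onto $z$;
4. project $y$ onto $b$.

Each move fills the current hole and empties exactly one node, which is $a$, $z$, $b$, $y$ in turn. All other contents stay the same or increase. So these are hole moves, and every $s_i$ has exactly one hole.

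Each of $a,b,y$ lies in exactly two arcs. By Lemma 2.5, the hole moves on these arcs lead from $s_i$ to $s_{i-1}$ and $s_{i+1}$. The same holds for $z$, except that it lies in a third arc, from $d$. The hole move on this third arc makes $d$ the only hole.

From there, the hole can return to $z$ or take the main arc of $d$. The hub and $w_d$ have not changed, and $1<M$, so the projection on this arc makes $w_d$ the only hole. The wall lies in no other arc, so the hole can only return.

The states $s_i$ with $i\ge1$, together with these side states, form the required branch. ∎

A *step* takes a regular state $[u,m]$ to a regular state $[u',m']$, where $u'$ is adjacent to $u$ in the skeleton. Here $m'=m$, except that going from $y_\pi$ to $a_\pi$ adds $\mathbf 1_{U_\pi}$ and going from $a_\pi$ to $y_\pi$ subtracts it. The step exists only if $[u',m']$ is defined.

**Lemma 3.5.** *Every step is a hole move. Every other hole move from a regular state has a branch, in which the hole is never of the form $e''_\sigma$, $h_\sigma$ or $w_{e''_\sigma}$.*

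*Proof.* We examine each arc containing the hole of $[u,m]$.

*Case 1: $u$ is a cell, and the arc is that of a skeleton edge from $u$ to a place $p$.* The move extends $M$. The cell $u$ then holds $M$, which is the regular content also when $u=g_\sigma$, since $m(Z_\sigma)=0$. If the arc has a wall, the wall goes from $1$ to $M+1$ as the hole crosses the bridge. If the arc is a gate, its counters and guards each gain $M$, which by (1) corresponds to the marking $m+\mathbf 1_{U_\pi}$. The move is a step.

*Case 2: $u$ is a place, and the arc has a single cell.* The move takes $M$ from this cell and is a step.

*Case 3: $u$ is a place, and the arc has a wall.* The wall holds $M+1$. If the principal cell holds $M$, this cell is emptied, the wall drops to $1$, and the move is a step. Otherwise the principal cell is a guard with $m(Z_\sigma)>0$, so there is no step along this edge and $u$ is $e_\sigma$ or $e'_\sigma$. The guard holds at least $2M>M+1$, so the wall becomes the only hole. It lies in no other arc, and the resulting state alone is a branch.

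*Case 4: $u=a_\pi$, and the arc is the gate.* If $m(x)\ge1$ for all $x\in U_\pi$, then the counters and guards of the gate hold more than $M$. So $y_\pi$ is the only cell emptied, and the move is a step.

Otherwise there is no step along this edge. The minimum is attained only at the counter $x\in U_\pi$ with $m(x)=0$ that has the least offset, and $x$ becomes the only hole. The arcs containing $x$ are gates. The gate of $\pi$ leads back to $[u,m]$. The gate of any other pump $\pi'$ satisfies the hypotheses of Lemma 3.4, since $w_{d_{\pi'}}$ holds $1$ and all hubs hold $M$. The new state and the branches given by that lemma together form a branch.

*Case 5: $u=g_\sigma$, and the arc is the gate of a pump $\pi$.* Again $w_{d_\pi}$ holds $1$ and all hubs hold $M$, so Lemma 3.4 applies. ∎

**Corollary 3.6.**

1. *All states obtained from a regular state by hole moves have exactly one hole.*
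2. *Hole moves lead from $[\rho,m]$ to $[\rho,m']$ iff $m$ and $m'$ are linked. In that case steps suffice.*
3. *If $m'(Z_\sigma)>0$ for all $m'$ linked to $m$, then hole moves from $[\rho,m]$ never bring the hole to $e''_\sigma$, $h_\sigma$ or $w_{e''_\sigma}$.*

*Proof.* The first statement follows from Lemma 3.5. That lemma also allows us to delete from a sequence of hole moves every completed trip into a branch, leaving steps and possibly one unfinished trip.

Consider a sequence of steps between two consecutive passages through the root. It stays within one station $\sigma$, and it changes the marking only at the gates of the pumps of $\sigma$. To reach these gates and return, it must pass $g_\sigma$ in both directions, which requires the marking to vanish on $Z_\sigma$. Hence it either leaves the marking unchanged or performs a visit.

Conversely, a visit is performed by walking to $h_\sigma$, going once round the appropriate cycle for each addition or subtraction, and walking back. This proves the second statement.

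Under the hypothesis of the third statement, no step ever enters $g_\sigma$. The conclusion then follows from Lemma 3.5. ∎

## 4 Derivability

### 4.1 Weighted CSPs

**Problem 1 (Derivability).** Given two equivalent VCSPs $V$ and $V'$, is there a derivation of $V'$ from $V$?

**Theorem 4.1.** *Derivability is undecidable on $\langle\mathbb N\cup\{\infty\},+,\ge\rangle$. More precisely, there are a fixed VCSP $V_H$ with Boolean domains and a computable sequence of VCSPs $V_n$, all equivalent to $V_H$ and with the same scopes and the same infinite-cost tuples, such that $V_H$ can be derived from $V_n$ iff $\mathcal M$ halts on $n$.*

*Proof.* Take the net of the pumping system of $\mathcal M$. Make each junction a block of its own, and put all other cells in one *main block*. Conditions 1 and 2 of Definition 2.2 are immediate.

For condition 3, a wall lies in one arc only, which is not a gate. The principal cells $g_\sigma$, $h_\sigma$, $y_\pi$ lie in at least two arcs each. They are told apart by the main arcs of $e_\sigma$, $e''_\sigma$, $b_\pi$ respectively, which contain no other principal cell and no counter. Counters lie only in gates, so it remains to check that no two counters belong to the same pumps:

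- A pump contains at most one counter of each of the three kinds, which separates counters of the same kind.
- The counter $x_\sigma$ is in both pumps of $\sigma$, and no other counter is.
- A register $R$ is in the pump $\sigma^-$ of a decrement from some state $q$, which separates $R$ from all other states. The zero test from $q$ separates $R$ from $q$.

The net is therefore proper. Let $V_n=V([\rho,m_n])$ and $V_H=V([\rho,m_H])$.

In an assignment of finite valuation, the places adjacent to a junction all take the same value. Each tuple $t_y$ of the main block violates this condition. For a wall $w_p$ it separates $p$ from the other places of its junction, for $g_\sigma$ or $h_\sigma$ it separates $e'_\sigma$ from $e''_\sigma$, and for $y_\pi$ or a counter in $U_\pi$ it separates $a_\pi$ from $d_\pi$. So the zero assignment is the only one of finite valuation. Its valuation is $0$, and all the problems are equivalent.

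By Lemma 2.3, derivations correspond to sequences of moves. Let $G$ be the set of states obtained from $[\rho,m_H]$ by hole moves. By Corollary 3.6(1), Lemma 2.6 applies to $G$. Hence moves lead from $[\rho,m_n]$ to $[\rho,m_H]$ iff hole moves do. By Corollary 3.6(2) and Lemma 3.2, this happens iff $\mathcal M$ halts on $n$. ∎

**Corollary 4.2.** *Among the $n$ for which $V_H$ can be derived from $V_n$, no computable function of $n$ bounds the length of a shortest derivation. Nor does any such function bound the largest finite cost that a derivation must use.*

*Proof.* Either bound would reduce the question to a finite search. ∎

Two hypotheses of the theorem cannot be dropped.

- *Some costs must be infinite.* Otherwise every cost in a derived problem is at most the largest valuation of a complete assignment, so only finitely many problems can be derived.
- *The amounts shifted must be maximal.* If any integer amount may be shifted, a cost net becomes a reversible Petri net. Reachability is then the word problem for a finitely presented commutative semigroup, which is decidable [6].

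### 4.2 The case of strictly monotonic VCSPs

Recall that $\oplus$ is strictly monotonic if $\alpha\succ\beta$ and $\gamma\ne\top$ imply $\alpha\oplus\gamma\succ\beta\oplus\gamma$.

**Corollary 4.3.** *Let $S$ be a fair strictly monotonic valuation structure with an element $\alpha$ such that $\bot\prec\alpha\prec\top$. Derivability is undecidable on $S$, even when every cost is $\top$ or is given as a multiple of $\alpha$.*

*Proof.* If $\beta,\gamma\prec\top$, then $\beta\oplus\gamma\prec\top\oplus\gamma=\top$. So the multiples $i\alpha$ are below $\top$, and by strict monotonicity they increase strictly with $i$. Strict monotonicity also gives $i\alpha\ominus j\alpha=(i-j)\alpha$ for $j\le i$, while $\top\ominus j\alpha=\top$. The map $i\mapsto i\alpha$, $\infty\mapsto\top$ therefore commutes with both operations, and Theorem 4.1 applies. ∎

The other main class of structures in [4] behaves differently. If $\oplus$ is idempotent, then $\oplus=\ominus=\max$, no new cost is ever created, and only finitely many problems can be derived.

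## 5 Maximum lower bounds

In practice one wants a good lower bound rather than a particular problem. We therefore consider the analogue of the problem Max-AC of [4] in which Extend is unrestricted.

**Problem 2 (Max-Bound).** Given a VCSP $V$ and a valuation $\kappa$, can a problem $V'$ with $f_{\min}(V')\succcurlyeq\kappa$ be derived from $V$?

Let $S_k$ be the valuation structure of the group $\mathbb Z^k$ in lexicographic order. It is fair and strictly monotonic. It describes costs on $k$ priority levels, completed with differences as suggested in [4, Example 2].

**Theorem 5.1.** *For some fixed $k$, Max-Bound is undecidable on $S_k$. This holds even on a fixed network of Boolean variables, when all costs are finite and $\kappa$ is the optimal valuation of $V$.*

A lower bound does not determine the final state, so Lemma 2.6 is no longer enough. We replace it by a parity argument. Every non-empty node receives its own infinitesimal perturbation. An operation applied out of turn destroys one of these perturbations modulo 2, and all of them are needed to reach the optimum. We allow infinite costs at first and remove them at the end.

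### 5.1 The construction

Add to the pumping system of $\mathcal M$ a station $*$ with no pumps, whose test set consists of all control states except $q_H$. Condition (1) and Lemma 3.2 still hold. Call the net of this system the *core*. Write $h=h_*$, and let $w$ be the wall of $e''_*$. The only core arc containing $h$ or $w$ is $(e''_*,\{h,w\})$.

Let $Y$ be the set of core nodes other than $\rho$, and let $N=|Y|$. Take $\Gamma=\mathbb Z\times\mathbb Z^Y$ in lexicographic order, and let $\varepsilon_v$ be the unit vectors of $\mathbb Z^Y$. The initial state of the core is
$$s_0(\rho)=0,\qquad s_0(v)=\bigl([\rho,m_n](v),\,\varepsilon_v\bigr)\quad(v\in Y).$$

**Lemma 5.2.** *The same sequences of hole moves apply to $s_0$ and to $[\rho,m_n]$. The two resulting states have the same unique hole, and the second consists of the leading coordinates of the first.*

*Proof.* Taking the leading coordinate commutes with addition, subtraction and minimum. After each move the perturbed state has at least one hole, and each of its holes is a hole of the integer state. The integer state has only one, by Corollary 3.6(1). ∎

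Define
$$\lambda_w=s_0(w)-s_0(h),\qquad \lambda_v=s_0(v)\ \ (v\in Y-\{w\}),\qquad \kappa=2\sum_{v\in Y}\lambda_v.$$
The leading coordinate of $\lambda_w$ is $(M+1)-M=1$. The $N$ elements $\lambda_v$ are linearly independent in $\Gamma/2\Gamma$.

We now add nodes that split an amount $2\lambda_v$ into halves for every $v$. A *link* $A\to A'$ between two sets of main-block cells consists of a new junction and two new places, each with an arc to this junction. The first place also has an *input arc* with cells $A$, and the second has an *output arc* with cells $A'$.

To *fire* a link whose three nodes are empty, we project on the input arc, pass the amount through the junction, and extend on the output arc. This subtracts the least content of $A$ from each cell of $A$, and then adds it to each cell of $A'$.

For $v\in Y-\{w\}$, define a set $A_v$ as follows. It is $\{v\}$ if $v$ is a cell of the main block, $A(v)$ if $v$ is a place, and $A(p)$ for a chosen adjacent place $p$ if $v$ is a junction.

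Add to the main block the cells $\mathit{src}_v,\mathit{dst}_v$ for $v\in Y$, and the cells $\mathit{sum}_1,\mathit{sum}_2,\mathit{acc}_1,\mathit{acc}_2$. Add the links
$$
\begin{array}{lll}
\mathrm{read}_w:&\{\mathit{src}_w,w\}\to\{\mathit{dst}_w\},\\
\mathrm{read}_v:&\{\mathit{src}_v,\mathit{acc}_1\}\cup A_v\to\{\mathit{dst}_v,\mathit{acc}_1\}&(v\in Y-\{w\}),\\
\mathrm{join}_v:&\{\mathit{src}_v,\mathit{dst}_v\}\to\{\mathit{sum}_1,\mathit{sum}_2\}&(v\in Y),\\
\mathrm{add}_i:&\{\mathit{sum}_i\}\to\{\mathit{acc}_1,\mathit{acc}_2\}&(i=1,2).
\end{array}
$$
Finally, add a *goal block* $\{o_1,o_2\}$ and two places $p_1,p_2$, where $p_i$ has the arcs $(p_i,\{\mathit{acc}_i\})$ and $(p_i,\{o_i\})$. Initially $\mathit{src}_v$ holds $2\lambda_v$, and all other new nodes are empty.

With each junction as a block of its own, this net is proper. In particular, a core cell $v$ of the main block is the only core cell in the input arc of $\mathrm{read}_v$, the new cells lie in no core arc, and the new cells are distinguished from one another by the arcs just listed.

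Let $W_n$ be the VCSP of this state, with one change: the zero tuple of the goal constraint costs $\kappa$. Operations on the value $1$ still perform the moves of the net. Operations on the value $0$ still change nothing as long as $o_1$ and $o_2$ are empty, because $t_{o_1}$ has $p_2=0$ and $t_{o_2}$ has $p_1=0$.

The optimal valuation of $W_n$ is $\kappa$. Indeed, the zero assignment costs $\kappa$, and every assignment with $p_1=p_2=0$ costs at least $\kappa$. If $p_i=1$, the main constraint has finite cost only on $t_{\mathit{acc}_i}$. This tuple gives different values to the two places of $\mathrm{add}_1$, which their junction forbids.

### 5.2 Reaching the optimum

**Lemma 5.3.** *If $\mathcal M$ halts on $n$, a problem with $f_{\min}=\kappa$ can be derived from $W_n$.*

*Proof.* By Lemma 3.2, Corollary 3.6(2) and Lemma 5.2, steps bring the hole through $g_*$ to $e''_*$ without touching $h$ or $w$. We then proceed in three stages.

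*First stage.* Project on $(e''_*,\{h,w\})$, which leaves $\lambda_w$ in $w$. Fire $\mathrm{read}_w$, so that $\mathit{src}_w$ and $\mathit{dst}_w$ both hold $\lambda_w$. Extend on $(e''_*,\{h,w\})$, which restores $h$ and empties $e''_*$. Undo the earlier steps in reverse order, using Lemma 2.5. Every core node except $w$ now has its initial content. Fire $\mathrm{join}_w$, $\mathrm{add}_1$ and $\mathrm{add}_2$. Each $\mathit{acc}_i$ now holds $2\lambda_w$, whose leading coordinate is $2$.

*Second stage.* Treat the nodes $v\in Y-\{w\}$ one at a time: first the cells of the main block, then the places, then the junctions. If $v$ is a place, extend it on its main arc. If $v$ is a junction, project it onto the chosen adjacent place, which is empty by now, and extend this place on its main arc. In every case the least content of $A_v$ is now exactly $\lambda_v$. For places and junctions, this is because the principal cell of $A_v$ was empty beforehand.

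Fire $\mathrm{read}_v$ repeatedly. The content of $\mathit{src}_v$ always exceeds the least content of $A_v$ by $\lambda_v$. So each firing moves the smaller of $2\lambda_w$ and this least content, and leaves $\mathit{acc}_1$ unchanged. Since $2\lambda_w$ has a positive leading coordinate, finitely many firings remove $\lambda_v$ from every cell of $A_v$. Then $\mathit{src}_v$ and $\mathit{dst}_v$ both hold $\lambda_v$.

*Third stage.* Fire $\mathrm{join}_v$ for all $v\neq w$, and then $\mathrm{add}_1$ and $\mathrm{add}_2$. Each $\mathit{acc}_i$ holds $\kappa$, which we pass through $p_i$ to $o_i$. All three finite-cost tuples of the goal constraint now cost $\kappa$. ∎

**Lemma 5.4.** *If $\mathcal M$ does not halt on $n$, every problem derived from $W_n$ has $f_{\min}<\kappa$.*

*Proof.* Suppose that a derivation reaches a problem with $f_{\min}=\kappa$. Call an operation *illegal* if it is a move on a core arc that changes the state although the arc contains no hole.

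*Before the first illegal operation.* We claim that the following hold.

(a) The core is in a state obtained from $s_0$ by hole moves, except that $w$ is short by $2\lambda_w$ whenever $\mathit{src}_w$ is empty.

(b) The initial content $2\lambda_w$ of $\mathit{src}_w$ lies undivided in $\mathit{src}_w$, in $\mathit{dst}_w$, or in one of the three nodes of $\mathrm{read}_w$, and the others of these five nodes are empty.

(c) All other new nodes, all zero tuples and all values $0$ have their initial costs.

We argue by induction. By Lemma 3.2, Corollary 3.6(3) and Lemma 5.2, hole moves never bring the hole to $e''_*$, $h$ or $w$. Also $s_0(w)>2\lambda_w$, since $M+1>2$. So $w$ is never empty, no hole move involves it, and every move on an arc of $\mathrm{read}_w$ shifts $2\lambda_w$ or nothing. Every other new arc has an empty place and contains an empty cell, so its moves do nothing. Since $o_1$ and $o_2$ are empty, operations on the value $0$ do nothing. This proves the claim.

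Under (a)–(c), every constraint has a tuple of cost $0$, so $f_{\min}=0$. The derivation must therefore contain an illegal operation.

*The first illegal operation.* It leaves the existing hole in place and creates another. At most $N-1$ of the $N+1$ core nodes are then non-empty, and every other finite cost belongs to $2\Gamma$. Let $H$ be the subgroup generated by $2\Gamma$ and these core contents. Then $H/2\Gamma$ has dimension at most $N-1$, so
$$\lambda_v\notin H\quad\text{for some }v\in Y.\tag{2}$$

Operations only add and subtract existing costs, and they never shift an infinite amount here. Hence every amount shifted from now on belongs to $H$. The amounts shifted earlier on new arcs, or on values $0$, were $0$ or $2\lambda_w$, and also belong to $H$.

*The final problem.* For the arc $\alpha$ from $p$ into $B$, let $\varphi(\alpha)$ be the net amount projected from $c_B$ onto $(p,1)$, minus the net amount projected from $c_B$ onto $(p,0)$. Both totals are over the whole derivation, with extensions counted negatively. We have just seen that $\varphi(\alpha)\in H$ for every new arc.

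Define the *reduced contents*
$$\hat s(p)=c_p(1)-c_p(0),\qquad \hat s(y)=c_B(t_y)-c_B(\mathbf 0)\quad(y\in B).$$
Initially these are the contents of the nodes, except that $\hat s(o_i)=-\kappa$. Over the derivation, each arc $\alpha=(p,A)$ adds $\varphi(\alpha)$ to $\hat s(p)$ and subtracts it from $\hat s(y)$ for every $y\in A$.

By equivalence, the zero assignment still has valuation $\kappa$ at the end. As $f_{\min}=\kappa$, every constraint, unary or not, attains its minimum on this assignment. So all final reduced contents are non-negative.

Give the nodes the following weights:

- weight $1$ to all $\mathit{src}_v$ and $\mathit{dst}_v$, to $\mathit{sum}_1,\mathit{sum}_2,\mathit{acc}_1,p_1,o_1$, and to the three nodes of each of $\mathrm{read}_w,\mathrm{add}_1,\mathrm{add}_2$;
- weight $2$ to the three nodes of every other link;
- weight $0$ to all remaining nodes.

In each arc, the weight of the place equals the total weight of the cells. The weighted sum of the reduced contents is therefore invariant. Its initial value is $\sum_v2\lambda_v-\kappa=0$. Hence every node of positive weight has final reduced content $0$.

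In particular, the three nodes of each link $L$ start and end with reduced content $0$. So if $\varphi_L$ denotes the value of $\varphi$ on the input arc of $L$, its value on the output arc is $-\varphi_L$. The equations for $\mathit{src}_v$ and $\mathit{dst}_v$ are then
$$2\lambda_v-\varphi_{\mathrm{read}_v}-\varphi_{\mathrm{join}_v}=0,\qquad \varphi_{\mathrm{read}_v}-\varphi_{\mathrm{join}_v}=0.$$
Since $\Gamma$ is torsion-free, $\lambda_v=\varphi_{\mathrm{read}_v}\in H$ for every $v\in Y$. This contradicts (2). ∎

*Proof of Theorem 5.1.* The problems $W_n$ and their optimal valuations $\kappa$ are computable from $n$, and their variables and scopes do not depend on $n$. By Lemmas 5.3 and 5.4, the bound $\kappa$ can be reached iff $\mathcal M$ halts on $n$.

To remove the infinite costs, add a new most significant coordinate, equal to $0$ in all finite costs, and replace $\infty$ by $(1,0,\dots,0)$. Every minimum taken by Project or by $f_{\min}$ ranges over at least one cost whose new coordinate is $0$. By induction, all amounts shifted have new coordinate $0$, and the formerly infinite tuples keep new coordinate $1$ and never attain a minimum. All other costs evolve exactly as before, and the optimal valuation is unchanged. The theorem follows with $k=N+2$. ∎

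## Conclusion

The algorithms of [4] terminate because they limit the use of Extend. We have shown that without such a limit, Project and Extend can simulate a register machine on a fixed network of Boolean variables. Derivability is then undecidable for weighted CSPs with hard constraints, and for every fair strictly monotonic structure with more than two elements. For lexicographic costs with enough levels, the NP-complete problem of reaching a given bound becomes undecidable too.

Two questions remain open. Both constructions use one constraint of large fixed arity, and we do not know whether binary constraints suffice. Also, the proof of Theorem 5.1 needs $\Gamma/2\Gamma$ to have large dimension, which fails for $\mathbb Z$. We do not know whether Max-Bound is decidable on $\langle\mathbb N\cup\{\infty\},+,\ge\rangle$.
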